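# An Exact Restart Threshold for Momentum-Based Critics with Real-Time Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much real-time data the hybrid momentum-based critic of Ochoa and Poveda can tolerate. Existing restart conditions force the real-time gain $\rho_i$ to vanish with the richness $\underline\lambda$ of the recorded data. We show that stability for all data sets is instead decided by the product $k_c\rho_iT^2$, where $k_c$ is the learning gain and the restart timer runs from $T_0\le T/10$ to $T$. The critic is exponentially stable for every sufficiently rich data set and every real-time regressor if and only if this product is at most a Sturm–Liouville constant, which lies between $20$ and $20.31$. We also find the best guaranteed learning rate as $\underline\lambda\to0$, including its leading constant. This rate is linear in $\underline\lambda$, and no other damping or reset policy improves it by more than a factor of about four. The square-root rate is recovered by evaluating the real-time error at the momentum state.

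## 1. Introduction

Concurrent learning replaces persistence of excitation by a rank condition on recorded data, which are processed together with real-time measurements [2]. Its guaranteed rate is proportional to the smallest eigenvalue $\underline\lambda$ of the data matrix, which is often tiny. To obtain rates of order $\sqrt{\underline\lambda}$, Ochoa and Poveda [1], building on [4], train the critic of an actor-critic controller with a periodically restarted version of Nesterov's differential equation [3].

Under gradient descent, a noise-free real-time measurement can only add dissipation. With momentum, the available guarantees treat it as a perturbation that the recorded data must dominate. The analysis in [1] requires the real-time gain to be $O(\underline\lambda)$. The later restart window of [5, Thm. 1] also becomes empty as $\underline\lambda\to0$ at a fixed real-time gain. These results therefore switch off the real-time data in the regime that motivates momentum.

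In this paper we ask which tunings are safe however poor the recorded data are, and how fast a safe tuning can learn. We obtain:

- a necessary and sufficient restart condition, independent of the number of basis functions and of both extreme eigenvalues of the data matrix;
- the asymptotically optimal restart period and learning rate;
- a rate barrier that holds for all damping schedules and reset rules.

Several related facts are known. High-order tuners remain stable under time-varying regressors when their damping dominates the real-time gain [7], also in the presence of recorded data [8]. Those conditions are sufficient only, and concern damping that does not decay. Instability of Nesterov's equation under constant non-symmetric fields is proved in [6], together with a sufficient restart window. Complex spectra [9] and one-point sector conditions [10] are known to obstruct acceleration, and our rate barrier borrows this idea. Our stability proof is a multiplier argument in the tradition of the circle criterion. To our knowledge, what is new is that one explicit multiplier gives the exact threshold, even when an arbitrarily large, non-commuting data matrix is present.

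Section 2 fixes notation and Section 3 states the problem. Section 4 gives the threshold, Section 5 the learning rates, and Section 6 an example. The proofs are in the Appendices.

## 2. Preliminaries

**Notation:** The Euclidean norm is $|\cdot|$, and $a_+=\max\{a,0\}$. Given $r\in(0,1)$, for scalar or vector functions on $[r,1]$ we set
$$
w(s)=s-s^5,\qquad \langle y,z\rangle=\int_r^1 w\,y^\top z\,ds,\qquad \|y\|^2=\langle y,y\rangle,\qquad W_r=\int_r^1w\,ds .
$$
The usual Sobolev spaces are denoted by $H^k(r,1)$.

**Hybrid Dynamical Systems:** Solutions are understood as in [11], and are indexed by the flow time $t$ and the number of jumps $j$. Apart from their timers, the systems below are linear with measurable coefficients.

## 3. Problem Statement

Consider a plant $\dot x=f(x)+g(x)u$ with optimal feedback $u^*$, and a critic $\theta_c^\top\phi_c(x)$ with ideal weights $\theta_c^*\in\mathbb R^{l_c}$, $l_c\ge2$. Following [1], define
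$$
\psi=\frac{\partial\phi_c}{\partial x}(f+gu),\qquad \Psi=\frac{\psi}{1+|\psi|^2},\qquad \Lambda=\sum_{k}\Psi_k\Psi_k^\top ,
$$
where $\Psi_k$ is the value of $\Psi$ at a recorded demonstration $(x_k,u^*(x_k))$. The data are *$\underline\lambda$-sufficiently rich* if $\Lambda\succeq\underline\lambda I$ with $\underline\lambda>0$.

With $\tilde\theta=\theta_c-\theta_c^*$, the gradient of the critic's error is [1, Appendix A]
$$
\nabla e=\big(\rho_d\Lambda+\rho_i\Psi(t)\Psi(t)^\top\big)\tilde\theta+d(t).
$$
The term $d$ collects the approximation error and the mismatch $u-u^*$, and vanishes when both do. For positive gains $k_c,\rho_d,\rho_i$, the critic evolves as
$$
\begin{aligned}
&\dot\theta_c=\tfrac2\tau(p-\theta_c),\quad \dot p=-2k_c\tau\nabla e,\quad \dot\tau=\tfrac12, &&\tau\in[T_0,T],\\
&\theta_c^+=\theta_c,\quad p^+=\theta_c,\quad \tau^+=T_0, &&\tau=T .
\end{aligned}\tag{1}
$$
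The factor $\tau$ in $\dot p$ is absent from the flow map printed in [1]. We include it because the Lyapunov analysis of [1] requires it, and it appears in the later formulation [5].

We write $\tilde p=p-\theta_c^*$ and $r=T_0/T$, and denote by $\tilde\theta_j$ the error at the $j$-th reset. We regard the plant signals as inputs to the critic. Since normalization gives $|\Psi|\le\frac12$, we call any measurable signal with this bound an *admissible regressor*.

The condition imposed in [1, Assumption 3] is
$$
\rho_i<2\rho_d\underline\lambda,\qquad T_0^2+\frac1{2k_c\rho_d\underline\lambda}<T^2<\frac{8\rho_d\underline\lambda}{k_c\rho_i^2}.\tag{2}
$$
Our goal is to characterize the tunings for which (1) is stable for every $\Lambda\succ0$ and every admissible regressor, and then to find the fastest tuning.

## 4. The Exact Restart Threshold

The answer is given by the Rayleigh quotient
$$
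\kappa(r)=\frac14\inf\left\{\frac{\|v'+5v/s\|^2}{\|v\|^2}\;:\;v\in H^1(r,1),\ v(r)=0,\ v\ne0\right\}.\tag{3}
$$
The following theorem is the main result of the paper.

**Theorem 1.** *Let $0<r\le1/10$. Then $20\le\kappa(r)\le20.31$, and the following hold.*

**(a)** *Suppose that $k_c\rho_iT^2\le\kappa(r)$. For every $\underline\lambda$-sufficiently rich data set and every admissible regressor, the solutions of (1) with $d=0$ satisfy*
$$
|\tilde\theta_{j+1}|^2\le\Big(1-10^{-3}\min\{1,\,k_c\rho_d\underline\lambda T^2\}\Big)|\tilde\theta_j|^2,\qquad j\ge1.\tag{4}
$$
*Moreover, there are $c_1,c_2,c_3>0$, independent of the regressor, such that for every locally bounded $d$,*
$$
|(\tilde\theta,\tilde p)(t,j)|\le c_1e^{-c_2(t+j)}|(\tilde\theta,\tilde p)(0,0)|+c_3\sup_{[0,t]}|d|.\tag{5}
$$

**(b)** *Suppose that $k_c\rho_iT^2>\kappa(r)$. There are a smooth periodic angle $\varphi(t)$, of arbitrarily small amplitude, and a number $\bar\lambda>0$ with the following property. Let $\Lambda\succ0$ have an invariant plane on which its eigenvalues are at most $\bar\lambda$, and let $e_1,e_2$ be any orthonormal basis of that plane. Then (1), with $d=0$ and $\Psi=\frac12(e_1\sin\varphi+e_2\cos\varphi)$, has an exponentially diverging solution.*

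Up to and including the threshold, every restart period brings the weights closer to $\theta_c^*$. Beyond it, a small periodic oscillation of the regressor destabilizes poorly rich data. In particular, the rule $k_c\rho_iT^2\le20$ is safe and can be checked before any data are recorded. A particular data set may allow a longer period, as (2) does when $\rho_i\ll\rho_d\underline\lambda$.

**Remark 1.** The proof of (a) uses only $0\preceq\Psi\Psi^\top\preceq I/4$. It therefore also covers averages of several real-time samples. The constant $10^{-3}$ is not optimized.

**Remark 2.** We prove (a) only for $r\le1/10$, which includes the value $r=1/55$ used in [1]. Some restriction is necessary. For $r$ close to $1$, large eigenvalues of $\Lambda$ resonate with the resets and (a) is false; see Appendix A.6.

## 5. The Best Achievable Learning Rate

Throughout this section, $d=0$. Fix $r,k_c,\rho_d,\rho_i$. The *guaranteed rate* $c(T,\underline\lambda)$ is the infimum of
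$$
\liminf_{j\to\infty}\frac{-\log|\tilde\theta_j|}{2(T-T_0)j}
$$
over all $\Lambda\succeq\underline\lambda I$, all admissible regressors, and all solutions.

**Theorem 2.** *Let $0<r\le1/10$ and $\bar T=\sqrt{\kappa(r)/(k_c\rho_i)}$. Then*
$$
\lim_{\underline\lambda\to0}\ \sup_{T>0}\frac{c(T,\underline\lambda)}{\underline\lambda}=\Gamma(r)\,\rho_d\sqrt{\frac{k_c}{\rho_i}},\qquad \Gamma(r)=\frac{2W_r\sqrt{\kappa(r)}}{1-r}\in[2.98,\,3.29].
$$
*This limit is approached by fixed values of $T$ just below $\bar T$. For each $\varepsilon>0$ and all sufficiently small $\underline\lambda$, we have $c(T,\underline\lambda)<0$ for every $T\ge(1+\varepsilon)\bar T$.*

Thus, at a fixed real-time gain, the best period stays bounded as the data deteriorate. The scaling $T\propto\underline\lambda^{-1/2}$, which yields acceleration under (2), becomes unstable.

One might hope to restore acceleration with adaptive resets. To examine this, consider
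$$
\ddot\theta_c+\gamma(t)\dot\theta_c+\beta(t)\nabla e=0,\qquad \theta_c^+=\theta_c,\quad\dot\theta_c^+=\sigma_j\dot\theta_c .\tag{6}
$$
Here $\gamma\ge0$ is locally integrable, $0\le\beta\le4k_c$ is measurable, $\sigma_j\in[0,1]$, and the reset times do not accumulate. All of them may depend arbitrarily on the trajectory. System (1) is the case $\gamma=5/(2\tau)$, $\beta=4k_c$, $\sigma_j=0$.

**Theorem 3.** *Let $\Lambda=\underline\lambda I$ and $\rho_i\ge20\rho_d\underline\lambda$. For each $\tilde\theta(0)\ne0$ there is an admissible regressor, given as a function of $\tilde\theta$, under which every solution of (6) that starts at rest satisfies*
$$
|\tilde\theta(t)|\ge|\tilde\theta(0)|\exp\Big(-12.1\,\rho_d\underline\lambda\sqrt{k_c/\rho_i}\;t\Big).
$$

Periodic restart near $\bar T$ is therefore asymptotically within a factor $4.1$ of every policy of the form (6).

The barrier disappears if the real-time error is evaluated at $p$ instead of $\theta_c$, which needs no additional measurement. This device is adapted from accelerated mirror-prox methods [12], and the proof uses the Lyapunov function of [3].

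**Proposition 1.** *In (1), replace the momentum equation by $\dot p=-2k_c\tau(\rho_d\Lambda\tilde\theta+\rho_i\Psi\Psi^\top\tilde p)$. Then, for all $\rho_i$ and all admissible regressors,*
$$
\tilde\theta_{j+1}^\top\Lambda\tilde\theta_{j+1}\le\frac{T_0^2+(k_c\rho_d\underline\lambda)^{-1}}{T^2}\,\tilde\theta_j^\top\Lambda\tilde\theta_j .
$$
*In particular, $T=e\sqrt{T_0^2+(k_c\rho_d\underline\lambda)^{-1}}$ gives a rate of at least $1/(2T)$, which is of order $\sqrt{\underline\lambda}$.*

## 6. Illustrative Example

Take $\dot x=u$ in $\mathbb R^2$, with running cost $|x|^2+|u|^2$ and basis $\phi_c=(x_1^2,x_2^2)$. The value function $|x|^2$ is represented exactly. Under $u=u^*=-x$ we have $d=0$ and $\psi=-2(x_1^2,x_2^2)$. Demonstrations at $(\delta,0)$ and $(0,\delta)$ give $\Lambda=4\delta^4(1+4\delta^4)^{-2}I$.

Choose $k_c=\rho_d=\rho_i=1$ and $T_0=0.1$, as in [1]. Condition (2) fails for every $\delta>0$. Nevertheless, Theorem 1(a) certifies $T=4.4$ for every $\delta>0$ and every state signal.

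Now take $T=4.6$, or the value $T=5.5$ used in [1]. On the curve $x_1^4+x_2^4=1/4$, the regressor has norm $\frac12$ and takes every direction in the negative quadrant. By Theorem 1(b), for small $\delta$ a small periodic motion of $x$ along this curve makes the critic diverge. Gradient descent converges under the same signal.

The motion must be sustained, for instance by a disturbance or by evaluating the error at a simulated state. If $x\to0$, the real-time term vanishes and any growth is transient.

## 7. Conclusions

For $T_0\le T/10$, the hybrid critic is stable for all sufficiently rich data and all admissible regressors exactly when $k_c\rho_iT^2\le\kappa(T_0/T)$. A real-time gain of order one is therefore compatible with arbitrarily poor recorded data. It is not compatible with a square-root rate within the class (6), but evaluating the real-time error at the momentum state removes this obstruction. The threshold for larger $T_0/T$, and sharp conditions for the full plant-actor-critic loop, remain open.

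## Appendix A. Proof of Theorem 1

The plant plays no further role, so we reuse its letters. We write $\kappa=\kappa(r)$, $y_r=y(r)$ and $y_1=y(1)$.

### A.1. Dynamics over One Period

Let $d=0$. Eliminating $p$ from (1) gives $\ddot\theta_c+\frac5{2\tau}\dot\theta_c+4k_c\nabla e=0$. Put $s=\tau/T$ and $Ly=y''+5y'/s$. Between two resets, the error $\theta(s)=\tilde\theta$ satisfies
$$
L\theta+A\theta+P(s)\theta=0,\qquad\theta'(r)=0,\tag{A.1}
$$
where $A=16k_cT^2\rho_d\Lambda$ and $P=16k_cT^2\rho_i\Psi\Psi^\top$. Thus
$$
A\succeq\mu I,\quad 0\preceq P\preceq\rho I,\qquad \mu:=16k_cT^2\rho_d\underline\lambda,\quad\rho:=4k_c\rho_iT^2 .
$$

Let $\mathcal Y=\{y\in H^2(r,1):y'(r)=0\}$. For $y\in\mathcal Y$ and $\lambda\in\mathbb R$, set $u_\lambda=-Ly-\lambda y$. Since $5w/s-w'=4$, we have
$$
(2y^2+wyy')'=w(y'^2-\lambda y^2-u_\lambda y).
$$
Integrating, and using $w(1)=0$, gives
$$
2(y_1^2-y_r^2)=\|y'\|^2-\lambda\|y\|^2-\langle u_\lambda,y\rangle.\tag{A.2}
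$$

For $z\in\mathbb C$, let $Y(z)$ be the value at $s=1$ of the solution of $Ly+zy=0$ with $y(r)=1$ and $y'(r)=0$.

### A.2. Bounds on $\kappa$

Substituting $x=s^2$ in (3) and integrating the cross term by parts gives
$$
4\kappa=\inf_{v(r^2)=0}\frac{\mathcal N(v)}{\mathcal M(v)},
$$
where
$$
\mathcal N=\int_{r^2}^1\Big[4x(1-x^2)v_x^2+\Big(\frac{25}x-5x\Big)v^2\Big]dx,\qquad \mathcal M=\int_{r^2}^1(1-x^2)v^2dx .
$$

*Lower bound.* We use Jacobi's classical substitution. Let $f>0$ be smooth and $v_0=x^{5/2}f$. Integration by parts gives
$$
\mathcal N-80\mathcal M=\int_{r^2}^1\Big[4x(1-x^2)v_0^2\,\big((v/v_0)_x\big)^2-\frac{4\,\mathcal Df}{f}v^2\Big]dx,
$$
where $\mathcal Df=x(1-x^2)f_{xx}+(6-8x^2)f_x+(20-10x-20x^2)f$. With $z=1-x$,
$$
\mathcal Dz^n=2n^2z^{n-1}-(3n^2+13n+10)z^n+(n^2+7n+50)z^{n+1}-20z^{n+2}.
$$
Choose
$$
f=72+360z+720z^2+840z^3+690z^4+462z^5+295z^6+144z^7 .
$$
Then $\mathcal Df=-z^6(6688+7192z-15412z^2+2880z^3)$. The cubic is concave on $[0,1]$ and positive at both endpoints. Hence $\mathcal Df\le0$, and $\kappa\ge20$.

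*Upper bound.* For $v_1=x^2(4-3x)^2$, with integrals taken over $[0,1]$,
$$
\mathcal N(v_1)=\frac{20271}{280},\qquad\mathcal M(v_1)=\frac{344}{385},\qquad\int_0^1(1-x^2)v_1\,dx=\frac{68}{105}.
$$
The function $v=(v_1-0.0016)_+$ vanishes on $[0,0.01]$, so it is admissible. It satisfies $\mathcal N(v)\le\mathcal N(v_1)$ and $v^2\ge v_1^2-0.0032v_1$. Therefore $4\kappa\le72.397/0.8914<81.24$.

From now on, let $\ell=\kappa/2\in[10,10.2]$.

### A.3. A Scalar Inequality, Uniform in the Eigenvalue

**Lemma 1.** *For $y\in\mathcal Y$ and $c>0$, with $J=\int_r^1s^5y^2ds$,*
$$
|y_1|\le r^5|y_r|+\|u_c\|/\sqrt{323}+\tfrac52\sqrt J,\tag{A.3}
$$
$$
|y_1|\le0.083|y_r|+\|u_c\|/\sqrt{63}+2.66\|y\|.\tag{A.4}
$$

*Proof.* Let $S=\sin(\sqrt c(1-s))/\sqrt c$, so that $|S|\le1-s$ and $|S'|\le1$. For $\alpha\in\{5,\frac52\}$,
$$
\big[s^\alpha(Sy'-S'y)+(5-\alpha)s^{\alpha-1}Sy\big]'=-s^\alpha Su_c+(5-2\alpha)s^{\alpha-1}S'y+(5-\alpha)(\alpha-1)s^{\alpha-2}Sy .
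$$
The bracket equals $y_1$ at $s=1$. At $s=r$, its modulus is at most $(r^\alpha+(5-\alpha)r^{\alpha-1})|y_r|$.

The arithmetic-geometric mean inequality gives $w\ge4s^{5/2}(1-s)$. Hence
$$
\int_r^1\frac{s^{2\alpha}S^2}{w}\,ds\le\frac1{(4\alpha-3)(4\alpha-1)},
$$
which bounds the term in $u_c$ by Cauchy–Schwarz.

For $\alpha=5$, the remaining integral is at most $5\int s^4|y|\le\frac52\sqrt J$. For $\alpha=\frac52$, it is at most $\frac{15}4\int s^{1/2}(1-s)|y|\le\frac{15}{4\sqrt2}\|y\|$, because $w\ge s(1-s)$. ∎

Define $Q_\lambda(y)=\|u_\lambda\|^2+8\ell(\lambda\|y\|^2-\|y'\|^2)$. By (A.2),
$$
\begin{aligned}
Q_\lambda&=\|u_\lambda\|^2-8\ell\langle u_\lambda,y\rangle+16\ell(y_r^2-y_1^2)\\
&=\|u_{\lambda+4\ell}\|^2-16\ell^2\|y\|^2+16\ell(y_r^2-y_1^2).
\end{aligned}\tag{A.5}
$$
Definition (3), applied to $v=y'$, says that $Q_0\ge0$. The key step is to extend this sharp inequality to all $\lambda\geq 0$ without loss.

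**Lemma 2.** *For all $y\in\mathcal Y$ and $\lambda\ge0$, we have $Q_\lambda(y)\ge\frac\ell5\min\{\lambda,16\}\|y\|^2$.*

*Proof.* Normalize $\|y\|=1$. Then $Q_\lambda$ is a monic quadratic in $\lambda$, say $Q_\lambda=Q_{\lambda_0}+(\lambda-\lambda_0)^2$.

If $\lambda_0\le-\ell/10$, then $Q_\lambda\ge Q_0+\ell\lambda/5$ and the claim holds. It also holds if $Q_{\lambda_0}\ge0.32\ell^2$, because $\ell\ge10$. It remains to exclude
$$
\lambda_0>-\ell/10,\qquad Q_{\lambda_0}<0.32\ell^2.\tag{A.6}
$$
Assume (A.6) and put $\lambda=\lambda_0+3.1\ell$. Then $\lambda\ge3\ell$ and $Q_\lambda<9.93\ell^2$. We shall show that $Q_\lambda\ge10\ell^2$.

*Step 1: the initial value.* Let $c=\lambda_0+4\ell>0$. By (A.5) and (A.6),
$$
y_r^2\le y_1^2-\frac{\|u_c\|^2}{16\ell}+1.02\ell .
$$
Squaring (A.3), by Cauchy–Schwarz with weights $0.01$, $0.51$ and $0.48$, gives
$$
y_1^2\le10^{-8}y_r^2+\frac{\|u_c\|^2}{164}+13.03J .
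$$
Since $16\ell<164$, we obtain, with $\xi=s^4$,
$$
y_r^2\le10.5+13.1J=\int_r^1w\Big(10.5+13.1\frac\xi{1-\xi}\Big)y^2ds.\tag{A.7}
$$

*Step 2: a storage function.* With $x=s^2$, define
$$
m=\ell sw=\ell x(1-\xi),\qquad H=\ell w^2=m(1-\xi),\qquad k=\ell\Big(w+\frac s{10}\Big),\qquad h=wk,
$$
$$
b=\ell w(8-H),\qquad q=-\frac{\ell H}2,\qquad a=16\ell+\ell H\Big(w'-2+\frac h2\Big).
$$
Note that $m\le10.2\cdot\frac2{3\sqrt3}<3.93$. Let
$$
V=h(y'^2+\lambda y^2)+byy'+ay^2 .
$$
The coefficients satisfy $b-8\ell w=2wq$ and $5b/s-b'-2a=2hq$. Using $y''=-u_\lambda-\lambda y-5y'/s$, we find
$$
w(u_\lambda^2-8\ell u_\lambda y)-V'=w(u_\lambda+ky'+qy)^2+Ey'^2+\ell^2w\Big(\frac\lambda\ell U+N\Big)y^2,\tag{A.8}
$$
where
$$
\begin{aligned}
E&=\frac{10h}s-h'-b-wk^2=\frac{\ell s}{10}\Big(8-4\xi-2H-\frac m{10}\Big),\\
U&=\frac{b-h'}{\ell w}=5.8+10\xi-H+0.4\frac\xi{1-\xi},\\
N&=-\frac{a'+wq^2}{\ell^2w}=4w'-2w'^2-ww''-2Hw'-\frac{H+3mw'}{20}-\frac{H^2}4\\
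&=2+20\xi-70\xi^2-2H(1-5\xi)-\frac m5(1-4\xi)-\frac{H^2}4 .
\end{aligned}
$$
Since $2H\le7.86(1-x^2)$ and $m/10\le1.02x$, the bracket in $E$ is at least $0.14-1.02x+3.86x^2>0$.

At the endpoints, $V(1)=16\ell y_1^2$ and $V(r)\le(16\ell+0.011\ell\lambda)y_r^2$. The second bound holds because $h(r)\le1.1\ell r^2\le0.011\ell$ and $w'(r)-2+h(r)/2<0$.

Integrating (A.8), and using (A.5) and (A.7), yields
$$
Q_\lambda\ge\ell^2\int_r^1w\Big(\frac\lambda\ell\tilde U+N\Big)y^2ds,\qquad\tilde U=5.68+10\xi-H+0.25\frac\xi{1-\xi}>0 .
$$
As $\lambda\ge3\ell$, it suffices to show that $Z:=3\tilde U+N\ge10$ for $\xi\in[0,1)$.

*Step 3: the pointwise bound.* Explicitly,
$$
Z=19.04+50\xi-70\xi^2+\frac{0.75\,\xi}{1-\xi}-H(5-10\xi)-\frac m5(1-4\xi)-\frac{H^2}4 .
$$

Suppose first that $\xi\le\frac14$. Then
$$
0\le H(5-10\xi)+\tfrac m5(1-4\xi)=\ell R(x),\qquad R(x)=5.2x-21x^3+25.8x^5-10x^7 .
$$
On $[0,\frac12]$ we have $R''=-x(126-516\xi+420\xi^2)\le0$. The tangent at $x=\frac14$ therefore gives $R\le0.56+1.75x$. By convexity, $(1-\xi)^4\le1-2.7\xi$, so $H^2/4\le26.01\xi(1-2.7\xi)$. Hence
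$$
Z\ge19.04+24.7x^2-10.2(0.56+1.75x)\ge13.328-\frac{17.85^2}{98.8}>10 .
$$

If $\frac14\le\xi\le\frac12$, then $H\le2.95$ and $50\xi-70\xi^2\ge7.5$. Thus $Z\ge19.04+7.5-7.4-2.2>10$.

If $\xi\ge\frac12$, then $H^2/4\le1$ and $50\xi-70\xi^2\ge-20+55(1-\xi)$. Thus
$$
Z\ge-2.71+55(1-\xi)+\frac{0.75}{1-\xi}\ge-2.71+2\sqrt{41.25}>10 .
$$
This contradicts $Q_\lambda<9.93\ell^2$ and excludes (A.6). ∎

### A.4. Proof of Part (a)

Let $\rho\le4\kappa=8\ell$, let $\theta$ solve (A.1), and put $u=P\theta$. Since $P^2\preceq8\ell P$, we have $\|u\|^2\le8\ell\langle u,\theta\rangle$.

Expand $\theta$ and $u$ in an orthonormal eigenbasis of $A$. If $y$ is the coordinate of $\theta$ belonging to the eigenvalue $\lambda$, then the corresponding coordinate of $u$ is $u_\lambda$. Summing (A.5) over the coordinates and applying Lemma 2 gives
$$
|\theta(r)|^2-|\theta(1)|^2\ge\tfrac15\min\{1,\mu/16\}\,\|\theta\|^2.\tag{A.9}
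$$
By (A.4), Minkowski's inequality, and $\|u\|\le81.24\|\theta\|$,
$$
|\theta(1)|\le0.083|\theta(r)|+12.9\|\theta\| .
$$
If $|\theta(1)|\le0.999|\theta(r)|$, then (4) is immediate. Otherwise $\|\theta\|^2\ge(0.916/12.9)^2|\theta(r)|^2\ge|\theta(r)|^2/200$, and (4) follows from (A.9).

Each flow interval has length at most $2(T-T_0)$, and the coefficients of (1) are bounded uniformly in the regressor. By Gronwall's inequality, the state on such an interval is bounded by a constant times the sum of its initial norm and $\sup|d|$. By linearity, $d$ changes $\tilde\theta_{j+1}$ by at most a constant times $\sup|d|$. Summing the geometric series supplied by (4) proves (5). ∎

### A.5. Proof of Part (b)

Let $\rho>4\kappa$. Choose a smooth $v$ with $v(r)=0$ and $\|v'+5v/s\|^2<\rho\|v\|^2$. Let $\eta$ be the antiderivative of $v$ with $\eta(1)=-\eta(r)$, and put $\zeta=-\eta-L\eta/\rho$.

Consider (A.1) in $\mathbb R^2$ with $A=0$, $P=\rho nn^\top$ and $n=(\sin\varepsilon\zeta,\cos\varepsilon\zeta)$. Let $M_\varepsilon$ be the map $\theta(r)\mapsto\theta(1)$, and let $D=\operatorname{diag}(1,-1)$.

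We have $M_0=\operatorname{diag}(1,Y(\rho))$. Moreover $|Y(\rho)|<1$, because $y'^2+\rho y^2$ strictly decreases along nonzero solutions of $Ly+\rho y=0$. Thus $1$ is a simple eigenvalue of $DM_0$. It continues to a real eigenvalue $\sigma_\varepsilon$ of $DM_\varepsilon$, with a smooth eigenvector whose first entry is $1$.

The solution starting at this eigenvector has the expansion $\theta=(1,\varepsilon y)+O(\varepsilon^2)$ in $C^1$, where
$$
Ly+\rho(y+\zeta)=0,\qquad y'(r)=0,\qquad y(1)=-y(r).
$$
This problem has a unique solution since $Y(\rho)\ne-1$. Hence $y=\eta$, and $n^\top\theta=-\varepsilon L\eta/\rho+O(\varepsilon^2)$. Identity (A.2), summed over both coordinates, gives
$$
2(\sigma_\varepsilon^2-1)|\theta(r)|^2=\|\theta'\|^2-\rho\|n^\top\theta\|^2=\varepsilon^2\Big(\|v\|^2-\frac{\|L\eta\|^2}\rho\Big)+O(\varepsilon^3).
$$
The right side is positive for all small $\varepsilon>0$. Fix such an $\varepsilon$.

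Use the angles $\varepsilon\zeta$ and $-\varepsilon\zeta$ in alternate periods. The two-period map is $(DM_\varepsilon D)M_\varepsilon=(DM_\varepsilon)^2$, whose spectral radius exceeds $1$. This map depends continuously on $A$, and on the angle in $L^1$. Its spectral radius therefore still exceeds $1$ after we mollify the periodic angle and add any sufficiently small $A$. Restricting (1) to the invariant plane proves (b). ∎

### A.6. Proof of the Claim in Remark 2

Let $\delta=1-r$ be so small that $w$ decreases on $[r,1]$. If $v(r)=0$ and $g=v'+5v/s$, then $(s^5v)'=s^5g$, so $|v(s)|\le\int_r^s|g|$. Hence $wv^2\le(s-r)\|g\|^2$, and $4\kappa\ge2/\delta^2$.

Choose $\omega>0$ and $\Omega=\sqrt{\omega^2+2}$ with $\frac\pi{2\Omega}+\frac\pi{2\omega}=1$. In one coordinate, take $A=\omega^2/\delta^2$. Take $P=2/\delta^2$ during the first fraction $\frac{\pi}{2\Omega}$ of each period, and $P=0$ afterwards.

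In the variable $(s-r)/\delta$ the damping is $O(\delta)$. The period map thus tends to $-\Omega/\omega$ as $\delta\to0$. Solutions diverge for small $\delta$, although $\rho=2/\delta^2\le4\kappa$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Lower Bound

Fix $T<\bar T$, so that $\rho<4\kappa$. The positive constants $C,\delta$ below depend only on $\rho$ and $r$, and may change from line to line. Put
$$
F_\lambda(y)=\frac{\|u_\lambda\|^2}\rho+\lambda\|y\|^2-\|y'\|^2 .
$$
As in Appendix A.4, the quantity $2(|\theta(r)|^2-|\theta(1)|^2)$ is at least the sum of $F_\lambda(y)$ over the eigencoordinates of $\theta$.

From $\|Ly\|^2\ge4\kappa\|y'\|^2$ and Young's inequality,
$$
F_\lambda\ge\delta\|y'\|^2+(\lambda-C\lambda^2)\|y\|^2 .
$$
Also, $|y(s)-y_r|^2\le\|y'\|^2\int_r^sw^{-1}$, which implies $\sqrt{W_r}\,|y_r|\le\|y\|+C\|y'\|$. By Cauchy–Schwarz, there is $\lambda_1>0$ such that
$$
F_\lambda\ge\lambda(1-C\lambda)W_r\,y_r^2\qquad\text{for }0<\lambda\le\lambda_1 .
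$$
We take $\lambda_1$ small enough that $\lambda(1-C\lambda)$ increases on this range.

For $\lambda\ge\lambda_1$, Lemma 2 gives
$$
F_\lambda=\frac{Q_\lambda}{4\kappa}+\Big(\frac1\rho-\frac1{4\kappa}\Big)\|u_\lambda\|^2\ge\delta\big(\|y\|^2+\|u_\lambda\|^2\big).
$$
By (A.2), $2y_r^2\le F_\lambda+\|u_\lambda\|\|y\|+2y_1^2$. Together with (A.4), this yields $F_\lambda\ge\delta y_r^2$.

Consequently, as $\mu\to0$,
$$
|\theta(1)|^2\le\big(1-W_r\mu/2+O(\mu^2)\big)|\theta(r)|^2,
$$
uniformly in $A\succeq\mu I$ and in the regressor. A period lasts $2T(1-r)$, so
$$
c(T,\underline\lambda)\ge(1-o(1))\frac{2W_r}{1-r}\,k_c\rho_d\underline\lambda T.\tag{B.1}
$$
Letting $T\uparrow\bar T$ gives the lower bound.

### B.2. Upper Bound

Take $\Lambda=\underline\lambda I$. For $T\le(1+\varepsilon)\bar T$, use $\Psi=0$. By (A.2), $Y(\mu)=1-W_r\mu/4+O(\mu^2)$. Hence the reverse of (B.1) holds, with $1+o(1)$ in place of $1-o(1)$, uniformly on this range.

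Now let $T\ge(1+\varepsilon)\bar T$, that is, $\rho\ge\rho_1:=4\kappa(1+\varepsilon)^2$. The ratio $\mu/\rho=4\rho_d\underline\lambda/\rho_i$ tends to zero independently of $T$.

Identify a plane with $\mathbb C$, and choose $\Psi=\frac12e^{i\pi/4}\theta/|\theta|$, with $\Psi=0$ where $\theta=0$. The period map is then multiplication by $Y(z)$, where $z=\mu+\rho(1+i)/2$.

If $Ly+zy=0$, then $g=s^{5/2}y$ solves $-g''+\frac{15}{4s^2}g=zg$. The standard estimates for fundamental solutions [13, Ch. 1] therefore give
$$
Y(z)=r^{5/2}\cos\big((1-r)\sqrt z\big)+O\big(|z|^{-1/2}e^{(1-r)|\operatorname{Im}\sqrt z|}\big).
$$
Thus there is $\rho_2>\rho_1$ such that $|Y(z)|>1$ whenever $\rho\ge\rho_2$ and $\mu\le\rho$.

For $\rho\in[\rho_1,\rho_2]$, we have $\mu\to0$ uniformly. The matrix $P$ constructed in Appendix A.5 for $\rho_1$ is admissible for all these $\rho$, and causes divergence once $\mu$ is small.

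Hence $c(T,\underline\lambda)<0$ for all $T\ge(1+\varepsilon)\bar T$ when $\underline\lambda$ is small. Letting $\varepsilon\to0$ proves the limit. The range of $\Gamma$ follows from Theorem 1 and $W_r=\frac13-\frac{r^2}2+\frac{r^6}6$. ∎

## Appendix C. Proofs of Theorem 3 and Proposition 1

### C.1. Proof of Theorem 3

Put $\nu=\rho_d\underline\lambda$, and identify a plane containing $\tilde\theta(0)$ with $\mathbb C$. Choose $\varphi\in(0,\pi/2)$ with $\cos^2\varphi=2\nu/\rho_i$, and let $\Psi=\frac12e^{i\varphi}\tilde\theta/|\tilde\theta|$. Then $4k_c\nabla e=(a+ib)\tilde\theta$, where
$$
a=6k_c\nu,\qquad b=k_c\sqrt{2\nu(\rho_i-2\nu)},\qquad\varepsilon:=\frac ab\le\sqrt{\frac{20\nu}{\rho_i}}\le1 .
$$

Up to the first zero of $\tilde\theta$, write $-\dot{\tilde\theta}/\tilde\theta=x+iy$, and let $k=\beta/(4k_c)\in[0,1]$. During flows,
$$
\dot x=x^2-y^2+ka-\gamma x,\qquad\dot y=(2x-\gamma)y+kb,
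$$
$$
\frac d{dt}(ay-bx)=(2x-\gamma)(ay-bx)+b(x^2+y^2).
$$
Resets multiply $(x,y)$ by $\sigma_j$. Since $x(0)=y(0)=0$, it follows that $y\ge0$ and $x\le\varepsilon y$ at all times.

Let $\Delta=y^2+a$ and $\Phi=x_+^2/(2\Delta)$. Resets do not increase $\Phi$. Where $x\le0$, we have $x+\dot\Phi\le0$. Where $x>0$, the terms of $\dot\Phi$ containing $\gamma$ sum to $-\gamma ax^2/\Delta^2\le0$, and the term containing $b$ is nonpositive. Therefore
$$
x+\dot\Phi\le\frac{2ax}\Delta+\frac{x^3(a-y^2)_+}{\Delta^2}\le\varepsilon\sqrt a+\varepsilon^3\frac{y(a-y^2)_+}{4a}\le1.1\,\varepsilon\sqrt a ,
$$
where we used $\Delta\ge2\sqrt a\,y$.

Since $\Phi(0)=0$ and $\Phi\ge0$, integration gives
$$
\log\frac{|\tilde\theta(0)|}{|\tilde\theta(t)|}=\int_0^tx\,dt'\le1.1\sqrt{120}\;\nu\sqrt{k_c/\rho_i}\;t .
$$
In particular, $\tilde\theta$ never vanishes. As $1.1\sqrt{120}<12.1$, the theorem follows. ∎

### C.2. Proof of Proposition 1

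Let $V=|\tilde p|^2+k_c\rho_d\tau^2\tilde\theta^\top\Lambda\tilde\theta$. During flows,
$$
\dot V=-3k_c\rho_d\tau\,\tilde\theta^\top\Lambda\tilde\theta-4k_c\rho_i\tau(\Psi^\top\tilde p)^2\le0 .
$$
Since $\tilde p=\tilde\theta_j$ just after the $j$-th reset,
$$
k_c\rho_dT^2\,\tilde\theta_{j+1}^\top\Lambda\tilde\theta_{j+1}\le|\tilde\theta_j|^2+k_c\rho_dT_0^2\,\tilde\theta_j^\top\Lambda\tilde\theta_j .
$$
The claim follows from $|\tilde\theta_j|^2\le\tilde\theta_j^\top\Lambda\tilde\theta_j/\underline\lambda$. ∎
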